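# A SHORT PROOF OF HUANG'S CONVERGENCE RATE THEOREMS FOR SIEVE PRIORS

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the posterior convergence rate theorems of Huang (2004), for density estimation and for bounded regression with Gaussian errors of known variance. The assumptions are Huang's: a local covering bound for each model, prior weights that penalize model complexity, and approximation and prior mass conditions for one good model. The numerator of the posterior is divided by a single explicit random variable of mean at most one, and the mean of the quotient is bounded by completing a square. No chaining, minimax theorem, martingale or partition of the parameter space into cells is needed.

**1. Introduction.** Huang (2004) showed that a suitably weighted mixture of priors on finite-dimensional models has a posterior distribution that adapts to unknown smoothness, with no logarithmic loss in the case of spline models. The main result, Theorem 1 of that paper, concerns density estimation, and Theorem 2 is its counterpart for regression. Both proofs bound the likelihood ratio uniformly over each model. The first takes this bound from the chaining inequality of Yang and Barron (1998). The second develops a chaining argument of its own.

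Later work offers other routes to results of this kind. Ghosal, Lember and van der Vaart (2008) follow the testing method of Ghosal, Ghosh and van der Vaart (2000). A test against each small Hellinger ball is obtained from the theory of Le Cam (1986), or from an explicit construction as in Birgé (2013), and these tests are then combined over balls, shells and models. Zhang (2006) and Kruijer and van der Vaart (2013) combine an information inequality with entropy estimates. The shortest self-contained route known to us is that of Walker (2004) and Walker, Lijoi and Prünster (2007), which Xing (2008) applied to adaptation. There one partitions each shell into cells and factors the integrated likelihood of a cell into predictive densities. Convexity keeps these densities in a Hellinger ball, successive conditioning bounds a fractional moment, and the fractional moments are added over the cells.

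The goal of this paper is to prove both of Huang's theorems, under their original assumptions, with less. We construct one positive random variable $S$ with $ES\le1$ such that every likelihood ratio far from the truth has small mean after division by $S$. This bound holds separately for each parameter value, so it can be integrated against the prior as it stands. Mixtures over cells never have to be analyzed. Independence is used to write the mean of a product as a product of means, and Markov's inequality finishes the bound for the numerator.

Several ingredients come from earlier work. Dyadic localization goes back to Le Cam (1973), and summable weights over models are used as in Barron and Cover (1991) and Yang and Barron (1998). The bound for the denominator (Lemma 3) is the standard one of Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001), and the prior mass calculation is Huang's. The one-observation estimate in Lemma 1 is a close relative of Proposition 3 in Baraud and Birgé (2018), which involves the same ratio of root densities. Completing a square in such estimates is a device of Baraud (2011); see also Modak, Balakrishnan and Suresh (2025). The variable $S$ is an average of e-values in the sense of Vovk and Wang (2021), and it does the work usually done by a test. Our contribution is the way Lemmas 1 and 2 use these ideas to bound the numerator directly. Every step is proved below.

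The setup is as follows. The observations $Z_1,\ldots,Z_n$ are independent with density $p_o=p_{f_o}$ with respect to a measure $\mu$, and $P$ and $E$ refer to this distribution. For each $j$ in a countable set $J$ we have a model $\{f_{\theta,j}:\theta\in\Theta_j\}$ and a probability measure $\pi_j$ on $\Theta_j$. Write $p_{\theta,j}$ for the density of an observation under $f_{\theta,j}$. As usual, $p_{\theta,j}(z)$ is jointly measurable in $(\theta,z)$ and the balls considered below are measurable. The sieve prior $\tilde\pi$ selects $j$ with probability $a_j$ and then draws $\theta$ from $\pi_j$. For densities $p$ and $q$, put

$$d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2\,d\mu=2-2\int\sqrt{pq}\,d\mu,\qquad L(p)=\prod_{i=1}^n\frac{p(Z_i)}{p_o(Z_i)},$$

$$D(p\|q)=\int p\log(p/q)\,d\mu,\qquad V(p\|q)=\int p\,(\log(p/q))^2\,d\mu.$$

The posterior probability of $\{f:d_H(p_f,p_o)>s\}$ is $U_n(s)/V_n$, where

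$$U_n(s)=\sum_ja_j\int_{\{\theta:\,d_H(p_{\theta,j},p_o)>s\}}L(p_{\theta,j})\,d\pi_j(\theta),\qquad V_n=\sum_ja_j\int_{\Theta_j}L(p_{\theta,j})\,d\pi_j(\theta).$$

Finally, $N(B,\delta,d)$ is the least number of $d$-balls of radius $\delta$ that cover $B$, and $\rho=0.0056$.

Section 2 states the theorem for density estimation and Section 3 the theorem for regression. The assumptions are numbered as in Huang (2004), whose spline and Haar examples are not repeated. Section 4 contains the proofs.

## 2. Density estimation.

Here $p_f=f$. The first assumption limits the local size of each model.

ASSUMPTION 1. *For every $j$ there are $A_j\ge\rho$ and $m_j\ge1$ such that, whenever $\theta\in\Theta_j$, $r>0$ and $0<\delta\le\rho r$,*

$$N(\{\theta'\in\Theta_j:d_H(f_{\theta',j},f_{\theta,j})\le r\},\delta,d_{j,\infty})\le(A_jr/\delta)^{m_j},$$

*where $d_{j,\infty}(\theta,\theta')=\|\log f_{\theta,j}-\log f_{\theta',j}\|_\infty$.*

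Choose $C_j\ge0$ with $\sum_je^{-C_j}\le1$, and let $\gamma\in(0,1/4)$ solve $0.13\gamma/\sqrt{1-4\gamma}=\rho$. Define

$$(1)\qquad \eta_j=\frac{4m_j}{1-4\gamma}\log\left(\frac{46.2A_j\sqrt{1-4\gamma}}{\gamma}\right)+\frac{8C_j}{1-4\gamma}$$

and

$$(2)\qquad a_j=\alpha e^{-\kappa\eta_j},\qquad \kappa=1+\frac{1-4\gamma}{8},$$

where $\alpha$ makes the weights sum to one.

The remaining assumptions concern one model $j_n$ for each sample size, a point $\beta_n\in\Theta_{j_n}$, a metric $d_{j_n}$ on $\Theta_{j_n}$ and a number $\varepsilon_n>0$. Let $B_n(\theta)$ be the $d_{j_n}$-ball with center $\theta$ and radius $\varepsilon_n$. The constants $K_0',K_0'',K_4,K_5>0$ and $b_1,b_2\ge0$ do not depend on $n$.

ASSUMPTION 2. $\max(D(f_o\|f_{\beta_n,j_n}),V(f_o\|f_{\beta_n,j_n}))+\eta_{j_n}/n\le\varepsilon_n^2$.

ASSUMPTION 3. *For all $\theta,\theta'\in\Theta_{j_n}$,*

$$\int f_o\left(\log\frac{f_{\theta',j_n}}{f_{\theta,j_n}}\right)^2d\mu\le K_0'd_{j_n}^2(\theta,\theta')\quad\text{and}\quad D(f_o\|f_{\theta,j_n})\le K_0''V(f_o\|f_{\theta,j_n}).$$

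ASSUMPTION 4. $N(\Theta_{j_n},\varepsilon_n,d_{j_n})\le(A_{j_n}^{b_1}K_4)^{m_{j_n}}$.

ASSUMPTION 5. $\pi_{j_n}(B_n(\theta))\le(A_{j_n}^{b_2}K_5)^{m_{j_n}}\pi_{j_n}(B_n(\beta_n))$ *for all $\theta\in\Theta_{j_n}$.*

ASSUMPTION 6. $\varepsilon_n\to0$ *and* $n\varepsilon_n^2\to\infty$.

THEOREM 1. *Under Assumptions 1–6, with the weights (2), there are positive constants $K_1$ and $K_2$, independent of $n$, such that*

$$\tilde\pi(f:d_H(f,f_o)>K_1\varepsilon_n\mid Z_1,\ldots,Z_n)\le\exp(-K_2n\varepsilon_n^2)$$

*outside an event of probability $O(1/(n\varepsilon_n^2))$.*

The proof is in Section 4.1.

Note:

1. This is Theorem 1 of Huang (2004), with the leading constant $c$ there equal to one.
2. Huang defines $\gamma$ by the equation above but quotes the value $0.1975$, which is the root for $\rho=0.056$. Our proof works without change for either value of $\rho$. It also covers the combination $\rho=0.0056$, $\gamma=0.1975$ when all $A_j\ge0.056$, as in Huang's examples, because inequality (8) below remains true.

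## 3. Regression.

Now $Z_i=(X_i,Y_i)$ and $Y_i=f_o(X_i)+e_i$. The covariate $X_i$ has distribution $\mu_X$, and $e_i$ is $N(0,\sigma^2)$ and independent of $X_i$, with $\sigma$ known. The measure $\mu$ is the product of $\mu_X$ and Lebesgue measure, and $\|\cdot\|_2$ denotes the $L_2(\mu_X)$ norm. We have $\|f_o\|_\infty\le M$ for a known $M>0$. Assumptions 1–3 are replaced by the next three.

ASSUMPTION 7. *For every $j$ there are $A_j>0$ and $m_j\ge1$ such that, whenever $\theta\in\Theta_j$, $r>0$ and $0<\delta\le\rho r$,*

$$N(\{\theta'\in\Theta_j:\|f_{\theta',j}-f_{\theta,j}\|_2\le r\},\delta,d_{j,\infty})\le(A_jr/\delta)^{m_j},$$

*where now $d_{j,\infty}(\theta,\theta')=\|f_{\theta,j}-f_{\theta',j}\|_\infty$.*

Take $C_j$ as before, fix any $\gamma\in(0,1/4)$ and put $c_1=(1-e^{-M^2/(2\sigma^2)})/(2M^2)$. Define

$$(3)\qquad \eta_j=\frac{4m_j}{c_1(1-4\gamma)}\log(1072.5A_j)+C_j\max\left(1,\frac8{c_1(1-4\gamma)}\right)$$

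and

$$(4)\qquad a_j=\alpha e^{-\kappa\eta_j},\qquad\kappa=1+\frac1{2\sigma^2}+\frac\rho\sigma.$$

ASSUMPTION 8. $\max(D(p_o\|p_{\beta_n,j_n}),V(p_o\|p_{\beta_n,j_n}))+\eta_{j_n}/n\le\varepsilon_n^2$.

ASSUMPTION 9. $\|f_{\theta,j_n}-f_{\theta',j_n}\|_2^2\le K_0'd_{j_n}^2(\theta,\theta')$ *for all $\theta,\theta'\in\Theta_{j_n}$.*

THEOREM 2. *In this regression model, let $\|f_{\theta,j}\|_\infty\le M$ for all $j$ and $\theta$. Under Assumptions 4–9, with the weights (4), there are positive constants $K_1$ and $K_2$, independent of $n$, such that*

$$\tilde\pi(f:\|f-f_o\|_2>K_1\varepsilon_n\mid Z_1,\ldots,Z_n)\le\exp(-K_2n\varepsilon_n^2)$$

*outside an event of probability $O(1/(n\varepsilon_n^2))$.*

The proof is in Section 4.2.

Note:

1. Theorem 2 of Huang (2004) asserts that this posterior probability tends to zero in probability, for one particular $\gamma\in(0,1/4)$. The constant $c_{1,M,\sigma}$ there is $\min(c_1,1/(2\sigma^2))$, which equals $c_1$ because $c_1\le1/(4\sigma^2)$.
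2. The printed version of Assumption 7 also requires $A_j\le\rho$, which we do not need. Taking $\delta=\rho r$ in the covering bound shows that in fact $A_j\ge\rho$.

## 4. Proofs.

4.1. *Proof of Theorem* 1. We bound $U_n$ from above and $V_n$ from below in three lemmas, which apply to both settings. For a density $q$, define

$$T(q)=\prod_{i=1}^n\frac{1+\sqrt{q(Z_i)/p_o(Z_i)}}2.$$

LEMMA 1. *For any densities $p$ and $q$, we have $E\,T(q)\le1$ and*

$$E\,\frac{L(p)}{T(q)}\le\exp\left(n\,d_H^2(p,q)-\frac n4d_H^2(q,p_o)\right).$$

PROOF. Write $u=\sqrt p$, $v=\sqrt q$, $w=\sqrt{p_o}$ and $y=(v+w)/2$. Each factor of $T(q)$ has mean $\int wy\,d\mu=1-d_H^2(q,p_o)/4\le1$. Each factor of $L(p)/T(q)$ has mean $\int_{\{w>0\}}u^2w/y\,d\mu$. Since $w=2y-v$ and $u^2\ge2uy-y^2$, on $\{y>0\}$ we have

$$\frac{u^2w}y=2u^2-\frac{u^2v}y\le2u^2-2uv+vy.$$

The right side is nonnegative on $\{y=0\}$ as well, and its integral is $d_H^2(p,q)+1-d_H^2(q,p_o)/4$. Now use independence and $1+t\le e^t$. □

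LEMMA 2. *Suppose that for every $j$ and $r>0$ the set $\{p_{\theta,j}:d_H(p_{\theta,j},p_o)\le r\}$ is covered by at most $N_j$ Hellinger balls of radius $r/10$, where $N_j\ge1$. Put $W=\sum_ja_jN_je^{C_j}$. If $s>0$ and $x=ns^2/25\ge1$, then*

$$P(U_n(s)>e^{-x})\le(1+2W)e^{-x}.$$

PROOF. Let $G_{j,k}$ be the set of centers of such a cover for $r=2^ks$, and define

$$S=\sum_j\sum_{k\ge1}\sum_{q\in G_{j,k}}\frac{T(q)}{2^kN_je^{C_j}}.$$

Then $S>0$, and $ES\le1$ by Lemma 1.

Fix $p=p_{\theta,j}$ with $h=d_H(p,p_o)>s$. Take $k\ge1$ with $2^{k-1}s<h\le2^ks$, and $q\in G_{j,k}$ with $d_H(p,q)\le2^ks/10<h/5$. Then $d_H(q,p_o)\ge4h/5$, so the exponent in Lemma 1 is at most $-3nh^2/25\le-3\cdot4^{k-1}x\le-3kx$. Bounding $S$ below by its term with indices $(j,k,q)$ gives

$$(5)\qquad E\,\frac{L(p)}S\le N_je^{C_j}(2e^{-3x})^k\le2N_je^{C_j}e^{-3x}.$$

Integrating (5) against the prior, we get $E(U_n(s)/S)\le2We^{-3x}$. If $U_n(s)>e^{-x}$, then $S>e^x$ or $U_n(s)/S>e^{-2x}$. By Markov's inequality, these events have probabilities at most $e^{-x}$ and $2We^{-x}$. □

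LEMMA 3. *Let $t>0$ and $B\subset\Theta_j$, with $\pi_j(B)>0$. If $D(p_o\|p_{\theta,j})\le t$ and $V(p_o\|p_{\theta,j})\le t$ for all $\theta\in B$, then*

$$P(V_n<a_j\pi_j(B)e^{-2nt})\le1/(nt).$$

PROOF. Let $\xi_i$ be the average of $\log(p_o(Z_i)/p_{\theta,j}(Z_i))$ over $\theta\in B$ with respect to $\pi_j/\pi_j(B)$. The $\xi_i$ are independent, with $E\xi_i\le t$ and $E\xi_i^2\le t$. Jensen's inequality gives $V_n\ge a_j\pi_j(B)\exp(-\sum_i\xi_i)$, and Chebyshev's inequality gives $P(\sum_i\xi_i>2nt)\le nt/(nt)^2$. □

To prove the theorem we check three facts and then combine the lemmas. Put $N_j=(A_j/\rho)^{m_j}$.

*Covering.* The mean value theorem gives $(\sqrt a-\sqrt b)^2\le(a+b)(\log a-\log b)^2/4$, so $d_H\le d_{j,\infty}/\sqrt2$. If the set $\{\theta:d_H(f_{\theta,j},f_o)\le r\}$ is not empty, it lies within Hellinger distance $2r$ of any of its points. By Assumption 1, it is covered by at most $N_j$ balls of $d_{j,\infty}$-radius $2\rho r$. Their Hellinger radius is at most $\sqrt2\rho r\le r/10$. Thus

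$$(6)\qquad\text{the hypothesis of Lemma 2 holds, with }N_j\ge\max(1,A_j^{m_j}).$$

*Approximation.* For $\theta\in B_n(\beta_n)$, Assumptions 2 and 3 give $V(f_o\|f_{\theta,j_n})\le2(1+K_0')\varepsilon_n^2$. Hence, with $K'=2(1+K_0')\max(1,K_0'')$,

$$(7)\qquad\max(D(p_o\|p_{\theta,j_n}),V(p_o\|p_{\theta,j_n}))\le K'\varepsilon_n^2\qquad\text{for }\theta\in B_n(\beta_n).$$

*Weights.* The argument of the logarithm in (1) is $6.006A_j/\rho$, which exceeds $eA_j/\rho$. Since $\kappa\ge1$,

$$(8)\qquad\kappa\eta_j\ge m_j+\log N_j+2C_j.$$

*Combining the bounds.* By (8), $\sum_je^{-\kappa\eta_j}\le1$, so $\alpha\ge1$. Also $W\le\alpha\sum_je^{-C_j}\le\alpha$.

Cover $\Theta_{j_n}$ as in Assumption 4 and apply Assumption 5 to each ball. This gives

$$1\le(A_{j_n}^{b_1+b_2}K_4K_5)^{m_{j_n}}\pi_{j_n}(B_n(\beta_n)).$$

By (6) and (8), both $m_{j_n}$ and $m_{j_n}\log A_{j_n}$ are at most $\kappa\eta_{j_n}$. By Assumption 2, $\eta_{j_n}\le n\varepsilon_n^2$. Therefore, with $b=b_1+b_2+\max(0,\log(K_4K_5))$,

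$$a_{j_n}\pi_{j_n}(B_n(\beta_n))\ge\exp(-(1+b)\kappa n\varepsilon_n^2).$$

Set $K=2K'+(1+b)\kappa$. By (7) and Lemma 3, $V_n\ge e^{-Kn\varepsilon_n^2}$ outside an event of probability at most $1/(K'n\varepsilon_n^2)$.

Now apply Lemma 2 with $s=\sqrt{50K}\,\varepsilon_n$. Then $x=2Kn\varepsilon_n^2$, which is at least one for large $n$ by Assumption 6. For such $n$ we obtain

$$(9)\qquad P\left(\frac{U_n(\sqrt{50K}\,\varepsilon_n)}{V_n}>e^{-Kn\varepsilon_n^2}\right)\le(1+2\alpha)e^{-2Kn\varepsilon_n^2}+\frac1{K'n\varepsilon_n^2}.$$

This proves Theorem 1 with $K_1=\sqrt{50K}$ and $K_2=K$. □

4.2. *Proof of Theorem* 2. The derivation of (9) used only (6)–(8), the form $a_j=\alpha e^{-\kappa\eta_j}$, Assumptions 4–6 and the bound $\eta_{j_n}\le n\varepsilon_n^2$. The last now follows from Assumption 8. We will verify (6)–(8) and then pass from $d_H$ to $\|\cdot\|_2$.

For regression functions $f$ and $g$,

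$$d_H^2(p_f,p_g)=2\int\left(1-e^{-(f-g)^2/(8\sigma^2)}\right)d\mu_X.$$

The function $1-e^{-t}$ is concave, vanishes at zero and is at most $t$. So when $f$ and $g$ are bounded by $M$,

$$(10)\qquad\sqrt{c_1}\,\|f-g\|_2\le d_H(p_f,p_g)\le\frac{\|f-g\|_2}{2\sigma}.$$

Put $\lambda=1/(2\sigma\sqrt{c_1})\ge1$ and $N_j=(\lambda A_j/\rho)^{m_j}$, and recall that $A_j\ge\rho$.

*Covering.* By (10), if the set $\{\theta:d_H(p_{\theta,j},p_o)\le r\}$ is not empty, it lies within $L_2(\mu_X)$ distance $R=2r/\sqrt{c_1}=4\sigma\lambda r$ of any of its points. Apply Assumption 7 with radius $R$ and $\delta=\rho R/\lambda=4\sigma\rho r$. This gives a cover by at most $N_j$ balls, whose Hellinger radius is at most $\delta/(2\sigma)=2\rho r\le r/10$. Hence (6) holds.

*Approximation.* With $\Delta=f_o-f$, the log likelihood ratio $\log(p_o/p_f)(Z_i)$ equals $(\Delta^2(X_i)+2e_i\Delta(X_i))/(2\sigma^2)$. Since $|\Delta|\le2M$,

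$$D(p_o\|p_f)=\frac{\|\Delta\|_2^2}{2\sigma^2},\qquad V(p_o\|p_f)=\frac{\|\Delta\|_2^2}{\sigma^2}+\frac{\int\Delta^4\,d\mu_X}{4\sigma^4}\le\frac{\sigma^2+M^2}{\sigma^4}\|\Delta\|_2^2.$$

For $\theta\in B_n(\beta_n)$, Assumptions 8 and 9 give $\|f_o-f_{\theta,j_n}\|_2^2\le(4\sigma^2+2K_0')\varepsilon_n^2$. Hence (7) holds with $K'=(\sigma^2+M^2)(4\sigma^2+2K_0')/\sigma^4$.

*Weights.* We have $1072.5=6.006/\rho>e/\rho$ and $4\kappa/c_1\ge8\lambda^2\ge1+\log\lambda$. By (3),

$$\kappa\eta_j\ge(1+\log\lambda)\bigl(m_j+m_j\log(A_j/\rho)+2C_j\bigr)\ge m_j+\log N_j+2C_j,$$

which is (8).

Therefore (9) holds. By (10), $\|f-f_o\|_2>s/\sqrt{c_1}$ implies $d_H(p_f,p_o)>s$. Theorem 2 follows with $K_1=\sqrt{50K/c_1}$ and $K_2=K$. □
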